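# Sharp Limits on Coefficient Growth in Shifted-Chart Composition for Horizon-Optimal LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted-chart composition evaluates all $N$ candidate horizons of an $n$-state time-varying LQR problem in the coordinate $(P_k+cI)^{-1}$. Outside a degenerate case, its coefficients are known to be finite for almost every $c$. We determine how large they must be, in the worst case, for the best shift of norm at most one. For semidefinite costs with a margin $\gamma$ from degeneracy, the answer has order $nN/\gamma$ for a fixed positive scalar shift and $N/\gamma$ for a fixed positive definite matrix shift. Retries help little: any $L$ shift sequences chosen without seeing the data leave growth $nN/\ln(2L)$, provided their eigenvalues are at least $8\ln(2L)/N$. In contrast, stage-dependent matrix shifts computed in the forward pass keep every coefficient norm at most $80$ on all semidefinite instances. This does not extend to indefinite state costs. For instances that are strictly convex in the controls, the optimal growth over all symmetric shift sequences lies between $2N$ and $2N+4$. The results concern exact coefficients and do not bound the final rounding error.

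*Nomenclature*

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or spectral norm |
| $Q_k,\ Q^f_T,\ R_k$ | stage, terminal and input weights |
| $D_k$ | $B_kR_k^{-1}B_k^\top$ |
| $P^{(T)}$ | Riccati matrix at time $0$ for horizon $T$ |
| $C_k$ | symmetric shift at time $k$ |
| $e=(j,k)$ | window from time $j$ to time $k$ |
| $V_e,\ H_e,\ \Theta_e$ | two-point cost, shifted Hessian, coefficient matrix |
| $g,\ \gamma_s,\ \gamma_m$ | growth, scalar margin, matrix margin |

## I. INTRODUCTION

When the horizon of an LQR problem is a decision variable, $N$ related problems must be compared. For stationary data, one Riccati pass serves them all [3]. For time-varying data, HOP [2] writes each stage as a linear fractional transformation (LFT) $X\mapsto E-F(X+G)^{-1}F^\top$ of the inverse Riccati matrix and composes these maps in $O(Nn^3)$ operations. It needs positive definite state costs.

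Dinesh and Roy [1] admit semidefinite costs by passing to the coordinate $(P_k+cI)^{-1}$. They show that, outside a degenerate case, only finitely many $c$ are inadmissible, and they retry with another $c$ when a pivot is ill conditioned. They mention matrix shifts as a variant and leave indefinite costs open. Their genericity result does not say whether any admissible shift gives coefficients of moderate size.

Related methods do not answer this question. The composition rule of [4] is defined for all semidefinite costs, but its coefficients can grow exponentially: when $B_k=0$, one of them is the state transition matrix. Permuted graph bases [5] have entries bounded by $\sqrt2$, but the chart is chosen anew for each subspace, and the resulting norm bound is linear in $n$. A random perturbation gives one matrix an inverse of norm $O(n)$ [6], [7], and the tail bound of [6] gives $O(nN)$ for $N$ matrices. Stage-dependent shifts are storage functions in the sense of [8]. They are used in [9] to convexify indefinite problems, with sizes that depend on the data.

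The contributions, summarized in Table I, are as follows.

1. *Fixed shifts.* We give lower bounds for the scalar and matrix shifts of [1], and upper bounds that match them in $n$, $N$ and $\gamma$ (Theorems 1 and 2).
2. *Retries and adaptation.* A data-independent list of shifts, bounded away from zero, gains at most the logarithm of its length (Theorem 3). For semidefinite costs, a causal data-dependent rule removes the growth and the degenerate case (Theorem 4).
3. *Indefinite costs.* For instances that are strictly convex in the controls, we find the optimal growth to within an additive $4$, in every dimension (Theorem 5).

**Table I.** Worst-case growth under the best shifts of norm at most one. Shifts are positive definite in the first four rows and symmetric in the last two. Here $0<\gamma<1$, and $\kappa_0$ is an absolute constant.

| Instances | Shifts | Lower bound | Upper bound |
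|---|---|---|---|
| semidefinite, $\gamma_s\ge\gamma$ | fixed scalar | $2nN/\gamma$ | $43nN/\gamma$ |
| semidefinite, $\gamma_m\ge\gamma$ | fixed matrix | $2N/\gamma$ | $\kappa_0N/\gamma$ |
| semidefinite | stage-dependent scalar | $2n$ | $48n+8$ |
| semidefinite | stage-dependent matrix | $2$ | $80$ |
| strictly convex | stage-dependent scalar | $2nN$ | $n(2N+4)$ |
| strictly convex | stage-dependent matrix | $2N$ | $2N+4$ |

Two of the proofs adapt ideas from plank covering: Bang's choice of signs [10], [11] and the maximization of a product [12]–[14]. Theorem 3 uses the eigenvalue-counting argument of [15].

Section II defines growth. Sections III and IV treat fixed and stage-dependent shifts, Section V treats indefinite costs, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Horizon-Optimal Time-Varying LQR

Let $x_{k+1}=A_kx_k+B_ku_k$ with $x_k\in\mathbb R^n$. The objective for horizon $T\in\{1,\dots,N\}$ is
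$$\tfrac12x_T^\top Q^f_Tx_T+\tfrac12\sum_{k<T}\big(x_k^\top Q_kx_k+u_k^\top R_ku_k\big)+wT .$$

**Assumption 1 (Strict convexity).** The weights are symmetric, $R_k\succ0$, and each of the $N$ objectives is strictly convex in the controls.

This is assumed throughout. It holds for every *semidefinite* instance, meaning one with all $Q_k,Q_T^f\succeq0$. The optimal value is $\frac12x_0^\top P^{(T)}x_0+wT$. Optimal trajectories are the solutions of
$$x_{i+1}=A_ix_i-D_i\lambda_{i+1},\qquad \lambda_i=Q_ix_i+A_i^\top\lambda_{i+1}\tag{1}$$
with $\lambda_T=Q_T^fx_T$, and they satisfy $\lambda_0=P^{(T)}x_0$.

### B. Shifted Coefficients as Inverse Hessians

Fix symmetric shifts $C_0,\dots,C_N$ and put $p_k=\lambda_k+C_kx_k$. The composition uses $2N-1$ *windows*: the stages $(k,k+1)$ and the prefixes $(0,k)$.

For a window $e=(j,k)$, let $\mathcal X_e\subseteq\mathbb R^{2n}$ be the subspace of feasible endpoint pairs $(x_j,x_k)$. On it define the quadratic form
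$$V_e(x,y)=\min\Big\{\sum_{i=j}^{k-1}\big(x_i^\top Q_ix_i+u_i^\top R_iu_i\big):x_j=x,\ x_k=y\Big\}.$$
The minimizer exists and is unique, since Assumption 1 makes the sum positive definite on trajectories with zero endpoints. Let the columns of $U_e$ be an orthonormal basis of $\mathcal X_e$, and let $H_e$ be the matrix, in this basis, of
$$V_e(x,y)+x^\top C_jx-y^\top C_ky .\tag{2}$$
When $H_e$ is invertible, put
$$\Theta_e=\begin{bmatrix}E_e&F_e\\F_e^\top&G_e\end{bmatrix}:=U_eH_e^{-1}U_e^\top,\qquad\text{so that}\quad\|\Theta_e\|=\|H_e^{-1}\|.$$

**Lemma 1 (Representation).**

(i) $H_e$ is invertible if and only if (1) has exactly one solution on $e$ for each prescribed $(p_j,p_k)$. In that case
$$x_j=E_ep_j-F_ep_k,\qquad x_k=F_e^\top p_j-G_ep_k.\tag{3}$$

(ii) Suppose $(0,k)$ and $(k,k+1)$ have coefficients $(\bar E,\bar F,\bar G)$ and $(E,F,G)$. Then $H_{(0,k+1)}$ is invertible if and only if $W=(E+\bar G)^{-1}$ exists. Its coefficients are then
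$$\big(\bar E-\bar FW\bar F^\top,\ \ \bar FWF,\ \ G-F^\top WF\big).$$

(iii) Suppose $(0,T)$ has coefficients $(\bar E,\bar F,\bar G)$, and that $\widehat P_T=(Q_T^f+C_T)^{-1}$ and $(P^{(T)}+C_0)^{-1}$ exist. Then $\widehat P_T+\bar G$ is invertible and
$$(P^{(T)}+C_0)^{-1}=\bar E-\bar F(\widehat P_T+\bar G)^{-1}\bar F^\top .$$

*Proof.* (i) Add $x_j^\top C_jx_j-x_k^\top C_kx_k-2p_j^\top x_j+2p_k^\top x_k$ to the sum defining $V_e$, and leave both endpoints free. The Lagrange conditions are (1) with the prescribed $p_j,p_k$, and the multipliers are determined by the trajectory. A trajectory is stationary exactly when it is the minimizer for its own endpoints $U_e\xi$ and $H_e\xi=U_e^\top(p_j,-p_k)$. This gives the equivalence and (3).

(ii) Solutions on the two windows join exactly when their values of $x_k$ agree. By (3), this means $(E+\bar G)p_k=\bar F^\top p_0+Fp_{k+1}$. Solve for $p_k$ and substitute in (3).

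(iii) Suppose $(\widehat P_T+\bar G)p=0$. The solution with $p_0=0$ and $p_T=p$ has $x_T=\widehat P_Tp_T$, so it is an optimal trajectory. Then $0=p_0=(P^{(T)}+C_0)x_0$, so the trajectory vanishes and $p=0$. The formula follows from (3) with $x_T=\widehat P_Tp_T$. ∎

Part (ii) is the composition rule of [1], [2]. To identify the stage coefficients, take a semidefinite instance and $C_j\succ0$. With $C_k$ replaced by $0$, the form (2) is positive definite. Denote the resulting coefficients by $(\widehat E,\widehat F,\widehat G)$. For a single stage, (1) gives
$$\widehat E=(Q_j+C_j)^{-1},\qquad\widehat F=\widehat EA_j^\top,\qquad\widehat G=A_j\widehat EA_j^\top+D_j.\tag{4}$$
Now restore $C_k=S^{-1}$ by substituting $\lambda_k=p_k-C_kx_k$. For any window, $H_e$ is invertible exactly when $Y=(S-\widehat G)^{-1}$ exists, and
$$E_e=\widehat E+\widehat FY\widehat F^\top,\quad F_e=\widehat FYS,\quad G_e=(I-\widehat GC_k)^{-1}\widehat G=SYS-S.\tag{5}$$
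For $C_k\equiv cI$, these are the absorbed coefficients of [1], with stage pivot $M=I-c\widehat G$.

### C. Growth and Margin

The *growth* is the largest norm of a coefficient matrix or of a coordinate in a horizon query:
$$g=\max\Big\{\max_e\|\Theta_e\|,\ \max_T\|(Q_T^f+C_T)^{-1}\|,\ \max_T\|(P^{(T)}+C_0)^{-1}\|\Big\}.$$
It is infinite if one of these inverses does not exist. By Lemma 1, finite growth guarantees that the composition returns every optimal cost exactly.

The Riccati matrix is recovered by subtracting the shift, so the size of the shift must be limited. We require $\|C_k\|\le1$; any other bound reduces to this one by rescaling the costs. For semidefinite costs and $C_k\succeq\frac12I$, the last two terms in $g$ are at most $2$, so only the $\Theta_e$ need to be estimated.

If $A_k=I$, $B_k=0$ and $Q_k=0$, then (2) vanishes for every fixed shift. We quantify nondegeneracy by
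$$\gamma_s=\min\Big(V_e(x,y)+\big|\|x\|^2-\|y\|^2\big|\Big),\qquad\gamma_m=\min\Big(V_e(x,y)+\|x-y\|\,\|x+y\|\Big),$$
where the minima run over all windows and all unit vectors $(x,y)\in\mathcal X_e$. By Cauchy–Schwarz, $\gamma_m\ge\gamma_s$. For semidefinite costs, $\gamma_s=0$ means that a nonzero motion of zero cost preserves the norm of the state across a window. Likewise, $\gamma_m=0$ means that such a motion returns to $\pm x$.

## III. Limits of a Fixed Shift

### A. Lower Bounds

The *$r$-grid* of an interval consists of the midpoints of its $r$ equal parts.

**Theorem 1 (Unavoidable growth).** For all $n,N\ge1$ and $0<\gamma<1$, there are semidefinite instances with $\gamma_s\ge\gamma$ on which, respectively,

(i) every fixed shift $cI$ with $0<c\le1$ has $g\ge2nN/\gamma$;

(ii) every fixed shift $0\prec C\preceq I$ has $g\ge2N/\gamma$.

*Proof.* Let $a^2=(1+\gamma)/(1-\gamma)$. Take $A_k=aI$, $B_k=0$, $R_k=I$, $Q_T^f=0$ and $Q_k=(a^2-1)\Delta_k$, with $\Delta_k\succeq0$ diagonal. On a window of length $l$ we have $y=a^lx$, so a unit pair satisfies
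$$\|y\|^2-\|x\|^2=\frac{a^{2l}-1}{a^{2l}+1}\ge\gamma .$$
Hence $\gamma_s\ge\gamma$. For a stage,
$$H_{(k,k+1)}=\frac{Q_k+C-a^2C}{1+a^2}=\gamma(\Delta_k-C).$$
For (i), fill the diagonals of the $\Delta_k$ with the $nN$-grid of $[0,1]$. Some entry is within $1/(2nN)$ of $c$. For (ii), let $\Delta_k=\theta_kI$, with $\theta_k$ running over the $N$-grid. Any eigenvalue of $C$ is within $1/(2N)$ of some $\theta_k$. ∎

**Remark 1 (Stable, actuated instances).** For $\frac12I\preceq C\preceq I$ and $\gamma\le\frac1{32}$, the same orders occur with contracting, fully actuated dynamics and $Q_k=0$. Use grids of $[\frac12,1]$, and set $A_k=(I-32\gamma\Delta_k)^{1/2}$, $B_k=\sqrt{32\gamma}\,I$ and $R_k=I$. Since
$$\big(\tfrac14+\gamma\big)\Big(\frac{1-16\gamma}{1/4-\gamma}+32\gamma\Big)\le1,$$
Cauchy–Schwarz gives $(\frac14+\gamma)\|x_{k+1}\|^2\le(\frac14-\gamma)\|x_k\|^2+\|u_k\|^2$. Summing over a window yields $\gamma_s\ge\gamma$. For a stage, $I-\widehat GC=32\gamma(\Delta_k-C)$, and its inverse is $I+G_eC$ by (5). The two bounds become $nN/(8\gamma)-1$ and $N/(8\gamma)-1$.

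The condition number monitored in [1] also grows like $nN$, with no restriction on $c$.

**Proposition 1 (Pivot conditioning).** For $n,N\ge2$, there is a semidefinite instance with $\|A_k\|\le\sqrt2$ and $\|Q_k\|,\|D_k\|\le1$ such that, for every $c>0$, some stage pivot $I-c\widehat G$ has condition number at least $(n-1)N-1$.

*Proof.* Use diagonal data with entries $(a,q,d)$ in $(A_k,Q_k,D_k)$. The corresponding pivot entry is $1-ca^2/(q+c)-cd$. Give the first coordinate of each stage $a=q=d=0$, so that its entry is $1$.

Let $r=\lfloor(n-1)N/2\rfloor$. For each $\theta$ in the $r$-grid of $[0,1]$, fill two further positions with $(a^2,q,d)=(1-\theta,0,1)$ and $(1+\theta,1,0)$. Fill any unused position with zeros. The two entries are $\theta-c$ and $(c^{-1}-\theta)\,c/(1+c)$. Some entry of the first kind if $c\le1$, or of the second kind if $c\ge1$, has modulus at most $1/(2r)$. ∎

### B. Matching Upper Bounds

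A scalar shift must avoid about $nN$ eigenvalue crossings. A matrix shift can move in directions of low rank, along which the determinants have total degree $O(N)$ in any dimension.

We use two classical inequalities [16]. Chebyshev's states that a real polynomial of degree at most $d$ satisfies $\max_{[-1,1]}|p|\le4^d\max_{[-1/2,1/2]}|p|$. Bernstein's states that a real trigonometric polynomial of degree at most $d$ with $|u|\le1$ satisfies $|u^{(i)}|\le d^i$.

**Lemma 2 (Low-rank directions).** If $\gamma_m>0$, there is a fixed shift $\frac12I\preceq C\preceq I$ for which all $H_e$ are invertible and the following holds. For every window and every symmetric $Z$ with $\operatorname{rank}Z\le2$ and $\|Z\|\le1$, the spectral radius of $\Theta_e\operatorname{diag}(Z,-Z)$ is at most $\Lambda:=2112N$.

*Proof.* First, no $\det H_e$ vanishes identically in $C$. Otherwise, choose $C$ that maximizes the rank of $H_e$, and a unit pair $(x,y)$ in its kernel. For any $Z$, the form $\operatorname{diag}(Z,-Z)$ must vanish on this kernel. If it did not, the Schur complement at $C+tZ$ would be nonzero for small $t\ne0$, and the rank would increase. Thus $x^\top Zx=y^\top Zy$ for all $Z$. This gives $y=\pm x$ and $V_e(x,y)=0$, contradicting $\gamma_m>0$.

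Write $C=(3I+X)/4$ and $d=4N$. Let $X$ maximize the modulus of
$$\Phi(X)=\det(I-X^2)^d\prod_e\det H_e$$
over symmetric matrices with $\|X\|\le1$. The maximum is positive. Along a direction of rank $r$, each $\det H_e$ has degree at most $2r$, and so does $\det(I-X^2)=\det(I-X)\det(I+X)$.

Vary one eigenvalue $s$ of $X$, starting from its value $s_0$. Then $\Phi=(1-s^2)^dp(s)$ with $\deg p\le d$. Maximality and Chebyshev's inequality give $4^d(1-s_0^2)^d\ge(3/4)^d$. Hence $\|X\|\le\sqrt{13}/4<10/11$.

For $Z$ as in the statement, put $q(t)=\Phi(X+tZ)/\Phi(X)$. This polynomial has degree at most $24N$, and $|q|\le1=q(0)$ on $[-\frac1{11},\frac1{11}]$. Apply Bernstein's inequality to $u(\theta)=q(\frac1{11}\sin\theta)$ and sum the Taylor series. For complex $\theta$ with $|\theta|<\ln2/(24N)$,
$$|u(\theta)-1|\le e^{24N|\theta|}-1<1 .$$
Since $\arcsin(1/(48N))<\ln2/(24N)$, the polynomial $q$ has no complex zero with $|t|\le1/(528N)$. One factor of $q$ is $\det\big(I+\frac t4\Theta_e\operatorname{diag}(Z,-Z)\big)$. A nonzero eigenvalue $\mu$ therefore gives the zero $t=-4/\mu$, so $|\mu|\le2112N$. ∎

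**Theorem 2 (Best fixed shift).** Consider a semidefinite instance and $0<\gamma<1$.

(i) If $\gamma_s\ge\gamma$, some $c\in[\frac12,1]$ has $g\le43nN/\gamma$.

(ii) If $\gamma_m\ge\gamma$, some fixed $\frac12I\preceq C\preceq I$ has $g\le\kappa_0N/\gamma$, where $\kappa_0$ is absolute.

*Proof.* (i) Each $H_e$ is symmetric and affine in $c$, so its eigenpairs can be chosen analytic in $c$. A branch $\mu(c)$ with unit eigenvector $(x,y)$ has slope $s=\|x\|^2-\|y\|^2$, and $V_e(x,y)=\mu-cs\ge0$.

Suppose $|\mu|\le\gamma/4$ and $c\in[\frac12,1]$. If $s\ge0$, then $s\le2\mu$ and $V_e+s\le2\mu<\gamma$, which is impossible. So $s<0$, and $\gamma\le\gamma/4+2|s|$ gives $s\le-3\gamma/8$.

Put $\varepsilon=\gamma/(43nN)$. Each branch therefore lies in $(-\varepsilon,\varepsilon)$ on at most one interval, of length at most $16\varepsilon/(3\gamma)$. There are fewer than $4nN$ branches, so these intervals have total length less than $\frac12$. Choose $c$ outside them.

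(ii) Take $C$ from Lemma 2 and fix a window. In the orthogonal coordinates $a=(x+y)/\sqrt2$, $b=(x-y)/\sqrt2$, the matrices $\Theta_e$ and $\operatorname{diag}(Z,-Z)$ become
$$\begin{bmatrix}\Theta_1&\Theta_2\\\Theta_2^\top&\Theta_3\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&Z\\Z&0\end{bmatrix}.$$
For $Z=vv^\top$ with $\|v\|=1$, the eigenvalues of their product are $v^\top\Theta_2v\pm\sqrt{(v^\top\Theta_1v)(v^\top\Theta_3v)}$, together with zeros. Hence
$$|v^\top\Theta_2v|\le\Lambda,\qquad|v^\top\Theta_1v|\,|v^\top\Theta_3v|\le\Lambda^2.\tag{6}$$

*Diagonal blocks.* We claim that $\|\Theta_1\|\|\Theta_3\|\le\kappa^2\Lambda^2$ for an absolute $\kappa\ge1$. For $n=1$ this is (6). Otherwise, take a plane containing a dominant eigenvector of each block, and five equally spaced lines in it. A quadratic form on the plane is determined by its values on any three of these lines. Its norm is therefore at most $\kappa$ times the largest modulus of its values at the three unit vectors, for an absolute $\kappa$. Thus each of the two forms falls below $1/\kappa$ of its norm on at most two lines. Applying (6) on a remaining line proves the claim.

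*Off-diagonal block.* By (6), the symmetric part of $\Theta_2$ has norm at most $\Lambda$. Let $\Omega$ be its skew part. If $\Omega\ne0$, let $Z$ project onto an invariant plane on which $\Omega$ attains its norm. The product has at most four nonzero eigenvalues, so the trace of its square is at least $-4\Lambda^2$. That trace equals
$$2\operatorname{tr}(\Theta_2Z\Theta_2Z)+2\operatorname{tr}(\Theta_1Z\Theta_3Z)\le4\Lambda^2-4\|\Omega\|^2+4\kappa^2\Lambda^2 .$$
So $\|\Omega\|^2\le(2+\kappa^2)\Lambda^2$. Consequently $\Theta_2$, and at least one of $\Theta_1,\Theta_3$, have norm at most $\Lambda'=(3+\kappa)\Lambda$.

*Use of the margin.* Let $(a,b)$ be a unit eigenvector of $\Theta_e$ whose eigenvalue $\mu$ has $|\mu|=\|\Theta_e\|$. The block row with the bounded diagonal block gives $\min(\|a\|,\|b\|)\le2\Lambda'/|\mu|$. Hence
$$\beta:=\|x-y\|\,\|x+y\|=2\|a\|\|b\|\le4\Lambda'/|\mu| .$$
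The pair $(x,y)$ lies in $\mathcal X_e$, and (2) takes the value $1/\mu$ on it. So $V_e(x,y)=1/\mu-2a^\top Cb\le1/|\mu|+\beta$. Therefore
$$\gamma\le V_e(x,y)+\beta\le\frac{1+8\Lambda'}{\|\Theta_e\|},$$
which proves (ii). ∎

**Remark 2 (Persistent failure).** Let $n=3$, $A(x_1,x_2,x_3)=(x_2,x_3,0)$, $B=e_3$, $R=1$ and $Q=e_1e_1^\top$. This system is controllable and observable, yet $(I-c\widehat G)e_1=0$ for every $c$, which is the degenerate case of [1]. Since $A$ is nilpotent, $\gamma_m>0$. On windows of length at least three, $V_e(x,y)\ge\|x\|^2$, so $\gamma_m$ is bounded below independently of $N$. One matrix shift thus gives $g=O(N)$ where every scalar shift gives $g=\infty$.

## IV. Stage-Dependent Shifts

### A. Shifts Chosen in Advance

The retry rule $c\leftarrow\rho c$ of [1] runs through a list that does not depend on the data. The next bound allows the list to contain arbitrary sequences of matrices.

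**Theorem 3 (Retries).** Let $0<\alpha\le1$ and $\ln(2L)\le\alpha N/8$. For any $L$ shift sequences with $\alpha I\preceq C_k\preceq I$, there is a semidefinite instance with $\frac\alpha4I\preceq R_k\preceq\frac32I$ on which all $L$ sequences have
$$g\ge\frac{nN}{\ln(2L)} .$$
If the list is random and independent of the data, this holds on some instance with probability at least $\frac12$.

*Proof.* Take $A_k=Q_k=Q_T^f=0$ and $B_k=I$, so that $H_{(k,k+1)}=\operatorname{diag}(C_k,R_k-C_{k+1})$. Independently at each stage, draw $R=\theta I+\operatorname{diag}(y_1,\dots,y_n)$. Here $\theta$ is uniform on $[\frac\alpha4,1+\frac\alpha4]$, the $y_i$ are uniform on $[0,\frac\alpha4]$, and all are independent. Put $\varepsilon=\ln(2L)/(nN)$, so that $8n\varepsilon\le\alpha$.

Fix $\alpha I\preceq C\preceq I$. Let $\Pi$ be the spectral projector of $R-C$ for $[-\varepsilon,\varepsilon]$, and let $\nu=\operatorname{tr}\Pi$. The eigenvalues of $C-\operatorname{diag}(y)$ lie in $[\frac{3\alpha}4,1]$. Averaging over $\theta$ gives $\mathbb E\nu=2n\varepsilon$.

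For the second moment we follow [15]. As $y_i$ increases, the ordered eigenvalues of $R-C$ are nondecreasing, and by interlacing their ranges have disjoint interiors. For almost every $y_i$, the derivatives of those in $[-\varepsilon,\varepsilon]$ sum to $\Pi_{ii}$. Hence $\int\Pi_{ii}\,dy_i\le2\varepsilon$.

Let $\nu_i$ be the count after $y_i$ is replaced by an independent copy. It does not depend on $y_i$, and interlacing gives $\nu-1\le\nu_i$. Thus
$$\mathbb E\,\nu(\nu-1)\le\sum_i\mathbb E[\Pi_{ii}\nu_i]\le\frac{8n\varepsilon}\alpha\,\mathbb E\nu\le\mathbb E\nu .$$
It follows that $\Pr(\nu\ge1)\ge(\mathbb E\nu)^2/\mathbb E\nu^2\ge n\varepsilon$.

A given sequence therefore has $g<1/\varepsilon$ with probability at most $(1-n\varepsilon)^N\le1/(2L)$. A union bound proves the first claim, and averaging over the list proves the second. ∎

### B. Shifts Chosen from the Data

Only two windows end at time $k$. Algorithm 1 moves $C_k^{-1}$ away from both of the corresponding matrices $\widehat G$. Here $\operatorname{sgn}$ replaces each eigenvalue by its sign, with $\operatorname{sgn}0=1$.

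> **Algorithm 1: Composition with adaptive shifts**
>
> Set $C_0=I$. For $k=1,\dots,N$:
> 1. Compute $(\widehat E,\widehat F,\widehat G)$ for the stage $(k-1,k)$ by (4).
> 2. Set $\Gamma=\widehat G-\widehat F^\top(\widehat E+G_{(0,k-1)})^{-1}\widehat F$, or $\Gamma=\widehat G$ if $k=1$.
> 3. Set $S'=\frac32I+\frac13\operatorname{sgn}(\frac32I-\widehat G)$, $S=S'+\frac16\operatorname{sgn}(S'-\Gamma)$ and $C_k=S^{-1}$.
> 4. Form the stage coefficients by (5), and extend the prefix by Lemma 1(ii).
> 5. Recover $P^{(k)}$ by Lemma 1(iii).

**Theorem 4 (Bounded growth).** On every semidefinite instance, Algorithm 1 is well defined and has $g\le80$. Each stage uses $O(n^3)$ arithmetic operations and two symmetric eigendecompositions. A variant with scalar shifts has $g\le48n+8$.

Conversely, some semidefinite instance forces $g\ge2n$ for all scalar shift sequences in $(0,1]$. Another forces $g\ge2$ for all sequences with $0\prec C_k\preceq I$.

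*Proof.* Proceed by induction on $k$. Lemma 1(ii), applied with $C_k=0$, shows that $\Gamma$ exists and is the matrix $\widehat G$ of the prefix $(0,k)$.

The singular values of $S'-\widehat G$ are at least $\frac13$. Hence those of $S-\widehat G$ and $S-\Gamma$ are at least $\frac16$. Also $I\preceq S\preceq2I$. By (5), both windows ending at $k$ have coefficients, and $h:=\|G_e\|\le26$.

Semidefiniteness now controls the other blocks. If $(x,y)=\Theta_e(a,b)$, then (2) equals $a^\top x+b^\top y$. Since $V_e\ge0$ and the shifts lie between $\frac12I$ and $I$,
$$\tfrac12\|x\|^2\le\|y\|^2+a^\top x+b^\top y .$$
Taking $a=0$ gives $\|F_e\|^2\le2h(h+1)$. Taking $b=0$ gives $\|E_e\|\le1+\sqrt{1+2\|F_e\|^2}\le2h+2$. The $2\times2$ matrix of these block bounds has determinant zero and trace $3h+2$. Therefore $\|\Theta_e\|\le3h+2\le80$.

For scalar shifts, take $S=sI$, with $s\in[1,2]$ at distance at least $1/(4n)$ from the $2n$ eigenvalues of $\widehat G$ and $\Gamma$. Then $h\le16n+2$ and $\|\Theta_e\|\le48n+8$.

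For the lower bounds, let $A_0=Q_0=0$ and $B_0=I$, so that $G_{(0,1)}=(R_0-C_1)^{-1}$. In the scalar case, put the $n$-grid of $[0,1]$ on the diagonal of $R_0$. In the matrix case, take $R_0=\frac12I$. ∎

**Remark 3 (Free modes).** No choice of shifts bounds both the coefficients and the inverse query pivots in the presence of an unstable, unpenalized mode, as in the stress test of [1]. Suppose a unit $x_0$ starts a motion with zero running and terminal cost in a semidefinite instance. Its costate vanishes, so (3) gives $x_T=\widehat P_T(\widehat P_T+\bar G)^{-1}\bar F^\top C_0x_0$. Hence
$$g^2\,\|(\widehat P_T+\bar G)^{-1}\|\ge\|x_T\|,$$
and the right side grows exponentially for such a mode.

## V. Indefinite Costs

### A. Optimal Growth

Without semidefiniteness, the block $G_e$ no longer controls $E_e$. The single shift $C_0$ must then serve $2N$ matrices. We choose all shifts together by Bang's argument [10], with symmetric contractions in place of signs. Adjoints are taken for the trace inner product.

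**Lemma 3 (Matrix signs).** Let $K_i$ be finitely many symmetric matrices. Let $\mathcal L_i$ map a finite-dimensional Euclidean space linearly into symmetric matrices of the size of $K_i$. There are symmetric $S_i$ with $\|S_i\|\le1$ such that $z=\sum_i\mathcal L_i^*S_i$ has the following property. Every eigenpair $(\mu,\xi)$ of $K_i+\mathcal L_iz$ with $\|\xi\|=1$ satisfies
$$|\mu|\ge\|\mathcal L_i^*(\xi\xi^\top)\|^2 .$$

*Proof.* Maximize $\sum_i\operatorname{tr}(K_iS_i)+\frac12\|\sum_i\mathcal L_i^*S_i\|^2$, and put $H=K_i+\mathcal L_iz$. Replacing $S_i$ by any symmetric contraction $S'$ shows that
$$\operatorname{tr}\big(H(S'-S_i)\big)+\tfrac12\|\mathcal L_i^*(S'-S_i)\|^2\le0.\tag{7}$$
In particular, $S_i$ maximizes $\operatorname{tr}(HS')$. So it equals $\operatorname{sgn}H$ on the range of $H$ and preserves the kernel.

If $\mu\ne0$, insert $S'=S_i-2\operatorname{sgn}(\mu)\xi\xi^\top$ in (7). If $\mu=0$, replace the kernel block of $S_i$ by $\xi\xi^\top$, and then by $-\xi\xi^\top$. Both times (7) gives $\mathcal L_i^*(S'-S_i)=0$. Subtracting gives $\mathcal L_i^*(\xi\xi^\top)=0$. ∎

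**Theorem 5 (Indefinite costs).** For all $n,N\ge1$,
$$2N\le\sup_{\text{instances}}\ \inf_{\|C_k\|\le1}\ g\le2N+4,$$
where the instances satisfy Assumption 1 and the shifts are symmetric and stage-dependent. For scalar shifts, the same quantity lies between $2nN$ and $n(2N+4)$.

*Proof.* *Upper bound.* Apply Lemma 3 to the matrices $H_e$, $P^{(T)}+C_0$ and $Q_T^f+C_T$. The shift $C_0$ occurs in $d_0=2N$ of them. Every other $C_k$ occurs in at most $d_k=4$. Use the variable $z=(\sqrt{d_k}\,C_k)_k$ with the Frobenius norm.

Each resulting $C_k$ is $1/d_k$ times a sum of at most $d_k$ contractions, so $\|C_k\|\le1$. A unit eigenvector $(x,y)$ for a window $(j,k)$ has
$$|\mu|\ge\frac{\|x\|^4}{d_j}+\frac{\|y\|^4}{d_k}\ge\frac1{d_j+d_k}\ge\frac1{2N+4}.$$
The last step uses that windows with $j\ge1$ exist only if $N\ge2$. For the other matrices, $|\mu|\ge1/d_k$.

For scalar shifts, restrict $z$ to multiples of $I$. The adjoints are then followed by the projection $X\mapsto(\operatorname{tr}X/n)I$. This preserves contractions and divides the squared Frobenius norm of $xx^\top$ by $n$.

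*Lower bound.* Take $A_k=\varepsilon I$ with $0<\varepsilon<1$, $B_k=0$ and $R_k=I$. Assumption 1 then holds for all state weights. With $Y_k=\sum_{i<k}\varepsilon^{2i}Q_i$,
$$H_{(0,k)}=\frac{Y_k+C_0-\varepsilon^{2k}C_k}{1+\varepsilon^{2k}},\qquad P^{(k)}=Y_k+\varepsilon^{2k}Q_k^f .$$
The $2N$ symmetric matrices $Y_k$ and $P^{(k)}$ can be prescribed freely. Let them be $\theta I$, with $\theta$ running over the $2N$-grid of $[-1,1]$. Some $-\theta$ is within $1/(2N)$ of an eigenvalue of $C_0$, so $g\ge\big(\frac1{2N}+\varepsilon^2\big)^{-1}$. Let $\varepsilon\to0$. For scalar shifts, fill the diagonals with the $2nN$-grid instead. ∎

**Remark 4 (Bounded data).** The weights in the lower bound grow as $\varepsilon\to0$. Bounded stationary data already force $g\ge N$. Take $A=I$, $B=0$, $Q=-\frac2NI$ and $Q^f=(1+\frac1N)I$. The matrices $P^{(T)}$ are then $\theta I$, with $\theta$ running over the $N$-grid of $[-1,1]$.

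### B. Rotated Charts

Replacing the shear at time $0$ by an orthogonal symplectic transformation does not remove the linear growth. Such a transformation is given by a unitary matrix $U=X+iY$. It assigns to the graph of $P$ the symmetric coordinate
$$Z_U(P)=(X^\top+Y^\top P)(X^\top P-Y^\top)^{-1}.$$

**Proposition 2 (Best rotated chart).** For all $n,N\ge1$, with $P_1,\dots,P_N$ ranging over symmetric matrices,
$$\max_{P_1,\dots,P_N}\ \min_U\ \max_j\|Z_U(P_j)\|=\cot\frac\pi{2N}.$$

*Proof.* We use the method of [12], [13]. Let $U$ maximize $\prod_j|\det(X^\top P_j-Y^\top)|$. The maximum is positive, as a generic $U=e^{i\psi}I$ shows. For a real unit vector $v$, replacing $U$ by $U\exp(i\theta vv^\top)$ multiplies the product of determinants by
$$f(\theta)=\prod_j\big(\cos\theta-v^\top Z_U(P_j)v\,\sin\theta\big).$$
This trigonometric polynomial has degree at most $N$, and $|f|\le1=f(0)$. By M. Riesz's lemma [16], such a polynomial has no zero with $|\theta|<\pi/(2N)$. Hence $|v^\top Z_U(P_j)v|\le\cot(\pi/2N)$ for all $v$ and $j$.

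Conversely, let $P_j=\tan(\varphi_j)I$, with $\varphi_j$ running over the $N$-grid of $[-\frac\pi2,\frac\pi2]$. Every unitary matrix factors as $O_1\operatorname{diag}(e^{i\psi_l})O_2$ with $O_1,O_2$ real orthogonal. The eigenvalues of $Z_U(P_j)$ are then $\cot(\varphi_j-\psi_l)$. Some $\varphi_j$ is within $\pi/(2N)$ of $\psi_1$ modulo $\pi$. ∎

## VI. Conclusion

For semidefinite costs and bounded positive shifts, the best fixed scalar gives worst-case coefficients of order $nN/\gamma$. A fixed matrix shift removes the factor $n$ and nothing more. Choosing a matrix shift from the data at each stage gives growth at most $80$ with no admissibility condition. For indefinite costs under Assumption 1, admissible shifts always exist, but the optimal worst-case growth is $2N+O(1)$.

The shifts in Theorems 2(ii) and 5 come from global maximizations, and we do not show how to find them in $O(Nn^3)$ operations. Bounded coefficients also do not imply well-conditioned pivots, as Remark 3 shows. A rounding-error analysis of Algorithm 1 for detectable systems remains open.
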